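\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem 1 (restated)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\title{FedStaleWeight Revisited: A Short Proof of the Convergence Bound and Its Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Buffered Asynchronous Federated Learning (AFL) lets a server train a model without waiting for its slowest clients. FedStaleWeight, due to Ma, Tu, Chen and Janapa Reddi, compensates those clients by giving stale updates more weight. Its main theorem bounds the average squared gradient norm on smooth, non-convex objectives, through a multi-page analysis of staleness, sampling, drift and reweighting errors. We prove this bound in a few lines, with the same constants and for every run of the algorithm, whenever the buffer holds at least two updates and the staleness bound is at least one. The reason is that the reweighting term is already as large as the assumed bound on the squared gradient. This range cannot be enlarged: for every other choice of buffer size and staleness bound, we show that the stated inequality is false, even in expectation. Finally, we give a short proof of a corrected bound that covers all parameters. It restores a missing variance term and controls the reweighting error by the heterogeneity of the clients.
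\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

In buffered AFL, a server collects client updates and changes the global model each time $b$ of them have arrived \cite{nguyen}. An update may have been computed from a model that is up to $\tau$ versions old. Fast clients fill most of the buffer slots, so plain averaging favors their data. FedStaleWeight \cite{ma} counters this with weights that increase with a client's average staleness.

The main theorem of Ma et al.\ \cite[Theorem 1]{ma} is an ergodic bound for this method, reproduced as \eqref{eq:claim} below. Their argument expands the objective along the iterates and splits the error of each aggregated update into four parts, which are treated separately. We know of no other proof of the bound.

\subsection{Our Contribution}

Our starting point is to evaluate the last term of the bound. This term is $4b^2UG$, where $G$ bounds every squared gradient norm and $U$ is an explicit function of $b$ and $\tau$. For $b\ge2$ and $\tau\ge1$, the formula for $U$ gives $4b^2U\ge1$. The last term therefore pays for $T$ of the $T+1$ squared gradients being summed, and the first term pays for the remaining one. Our results are as follows:

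\begin{enumerate}[leftmargin=2em]
\item We prove the bound \emph{with its original constants and learning rates} for all $b\ge2$ and $\tau\ge1$, that is, whenever the method is both buffered and asynchronous (Theorem \ref{thm:main}). The proof takes no expectations and needs none of the four error estimates.
\item We show that the theorem of \cite{ma}, which is stated without a restriction on $b$ and $\tau$, is \emph{false whenever $b=1$ or $\tau=0$} (Theorem \ref{thm:false}). Thus Theorem \ref{thm:main} covers every pair $(b,\tau)$ for which the statement is true.
\item Our proof also shows that the original bound says no more than its hypotheses do. We therefore prove a \emph{corrected bound for all $b$ and $\tau$}, which is informative when the clients are similar or the weights are equal (Theorem \ref{thm:repair}).
\end{enumerate}

The proof of Theorem \ref{thm:main} is independent of the other two results.

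\section{Related Work}

{\bf Synchronous Optimization.} Our tools are standard. Both inequalities of Section \ref{sec:step} are textbook facts \cite{nesterov}, and summing the first along the iterates is the usual analysis of non-convex SGD \cite{ghadimi}. Two further ideas enter Theorems \ref{thm:false} and \ref{thm:repair}:

\begin{itemize}[leftmargin=1em]
\item \emph{Biased SGD:} Ajalloeian and Stich (2020) write an update as a gradient plus a bias plus centered noise \cite{ajalloeian}. We use this split for Theorem \ref{thm:repair}. They also discuss the classical noise floor, linear in the step size, which is the phenomenon behind our counterexample.
\item \emph{FedNova:} Wang et al.\ (2020) show that mismatched aggregation weights leave an error governed by the size of the mismatch and the dissimilarity of the clients \cite{wang}. Our reweighting term has this form.
\end{itemize}

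{\bf Asynchronous FL.} Besides \cite{ma}, the following analyses are closest to ours:

\begin{itemize}[leftmargin=1em]
\item \emph{FedBuff:} Nguyen et al.\ (2022) treat equal weights, and supply the assumptions and proof outline adopted in \cite{ma}. Their bound has a noise term linear in the step size \cite[Theorem 1]{nguyen}, which has no counterpart in \cite{ma}. Our estimate of staleness and drift in Theorem \ref{thm:repair} is a condensed form of theirs.
\item \emph{FedBuff without bounded gradients:} Toghani and Uribe (2022) remove the gradient bound for equal weights. Both the local and the global variance appear at leading order in their rate \cite{toghani}.
\item \emph{ACE:} Chang et al.\ (2025) compare AFL methods by separating noise, participation bias and delay \cite{chang}.
\item \emph{FedRAW:} Bajpai et al.\ (2026) study normalized buffer weights based on label rarity. Their guarantee concerns a reweighted objective, with a variance term that scales with the sum of the squared weights \cite{bajpai}.
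\end{itemize}

To our knowledge, neither the short proof nor the failure of the bound of \cite{ma} has been recorded before.

\section{Preliminaries}

\subsection{Asynchronous FL Setting}

There are $n$ clients with differentiable losses $F_i:\mathbb{R}^d\to\mathbb{R}$. As in the analysis of \cite{ma}, the objective is
\[
f(w)=\frac1n\sum_{i=1}^nF_i(w),
\]
and it has a finite minimum $f^*$. The server starts from a fixed model $w^0$ and holds $w^t$ after $t$ aggregations. Aggregation $t$ uses a set $B_t$ of $b$ clients. Client $k\in B_t$ began its work from $w^{t-\tau_k(t)}$, and the integer $\tau_k(t)\in[0,t]$ is its \emph{staleness}. We call the collection of all buffers and stalenesses the \emph{schedule}.

\subsection{Step Size and Smoothness}\label{sec:step}

Suppose that $\nabla f$ is $L$-Lipschitz. Integrating $\nabla f$ along a segment gives, for all $w,v$ and $h>0$,
\begin{equation}\label{eq:descent}
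f(w-hv)\le f(w)-h\langle\nabla f(w),v\rangle+\frac{Lh^2}{2}\|v\|^2.
\end{equation}
The left side is at least $f^*$. Taking $v=\nabla f(w)$ therefore yields
\begin{equation}\label{eq:gap}
\|\nabla f(w)\|^2\le\frac{2(f(w)-f^*)}{h}\qquad\text{for }0<h\le1/L.
\end{equation}

\section{Algorithm}

We recall FedStaleWeight from \cite{ma}. Each client $k\in B_t$ takes $Q$ stochastic gradient steps with learning rates $\eta_\ell^{(0)},\dots,\eta_\ell^{(Q-1)}>0$. The server combines the results with learning rate $\eta_g>0$. Omitting the index $t$ from client quantities, we have
\begin{gather}
y_{k,0}=w^{t-\tau_k(t)},\qquad g_{k,q}=g_k(y_{k,q};\zeta_{k,q}),\qquad y_{k,q+1}=y_{k,q}-\eta_\ell^{(q)}g_{k,q},\notag\\
w^{t+1}=w^t-\eta_g\sum_{k\in B_t}a_k\sum_{q=0}^{Q-1}\eta_\ell^{(q)}g_{k,q},
\qquad a_k=\frac{b\bar\tau_k+1}{\sum_{j\in B_t}(b\bar\tau_j+1)}.\label{eq:update}
\end{gather}
Here $g_k(y;\zeta)$ is the stochastic gradient of $F_k$ at $y$ on the sample $\zeta$, and $\bar\tau_k$ is the expected or average staleness of client $k$.

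If staleness never exceeds $\tau$, each number $b\bar\tau_k+1$ lies in $[1,b\tau+1]$. Hence
\[
\frac1{(b-1)(b\tau+1)+1}\le a_k\le\frac{b\tau+1}{b(\tau+1)}.
\]
It follows that $(a_k-1/b)^2\le U$, where $U$ is the constant defined in \cite[Appendix A]{ma}:
\begin{equation}\label{eq:U}
U=\max\left\{\left(\frac1b-\frac{b\tau+1}{b(\tau+1)}\right)^2,\ \left(\frac1b-\frac1{(b-1)(b\tau+1)+1}\right)^2\right\}.
\end{equation}
The pseudocode in \cite{ma} has $\bar\tau_k+1$ in place of $b\bar\tau_k+1$. These numbers lie in the same interval, and all our results apply to both rules.

\section{Theoretical Results}

This section states the bound of \cite{ma}, determines when it holds, and corrects it. The proofs are in Appendices \ref{app:main}, \ref{app:false} and \ref{app:repair}.

\textbf{Notation.} Our $\tau$ and $U$ are written $\tau_{\max,b}$ and $U(\tau_{\max,b})$ in \cite{ma}. The number of aggregations is $T\ge1$. We put
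\[
\alpha(Q)=\sum_{q=0}^{Q-1}\eta_\ell^{(q)},\qquad\beta(Q)=\sum_{q=0}^{Q-1}\big(\eta_\ell^{(q)}\big)^2,\qquad h=\eta_g\alpha(Q).
\]
We call the learning rates \emph{admissible} if $\eta_g\eta_\ell^{(q)}Q\le1/L$ for every $q$. Averaging this condition over $q$ gives $h\le1/L$. The hypotheses of \cite{ma} are listed next; each is required for all clients $i$, points $w,w'$ and steps $t$.

\begin{assumption}\label{as:unbiased}
(Unbiased gradients) $\E_\zeta[g_i(w;\zeta)]=\nabla F_i(w)$.
\end{assumption}

\begin{assumption}\label{as:variance}
(Bounded variances)
\[
\E_\zeta\|g_i(w;\zeta)-\nabla F_i(w)\|^2\le\sigma_\ell^2,\qquad\frac1n\sum_{j=1}^n\|\nabla F_j(w)-\nabla f(w)\|^2\le\sigma_g^2.
\]
\end{assumption}

\begin{assumption}\label{as:gradient}
(Bounded gradients) $\|\nabla F_i(w)\|^2\le G$.
\end{assumption}

\begin{assumption}\label{as:smooth}
($L$-smoothness) $\|\nabla F_i(w)-\nabla F_i(w')\|\le L\|w-w'\|$.
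\end{assumption}

\begin{assumption}\label{as:stale}
(Bounded staleness) $\tau_k(t)\le\tau$ for all $k\in B_t$, where $\tau\ge0$ is an integer.
\end{assumption}

\begin{assumption}\label{as:sampling}
(Uniform participation and fresh samples) Given $w^0,\dots,w^t$, the set $B_t$ is uniform among the $b$-element sets of clients. Given also $B_t$ with its stalenesses and weights, the $bQ$ samples $\zeta_{k,q}$ are independent, each with its client's distribution.
\end{assumption}

Assumption \ref{as:sampling} spells out the probabilistic model used in the appendix of \cite{ma}. The display of Assumption \ref{as:smooth} in \cite{ma} squares both norms but not $L$. We read this as a misprint, since the assumption is called $L$-smoothness there and is used with Lipschitz constant $L$ throughout the proof.

Theorem 1 of \cite{ma} asserts that, for admissible learning rates,
\begin{equation}\label{eq:claim}
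\frac1T\sum_{t=0}^T\|\nabla f(w^t)\|^2\le R,
\end{equation}
where
\begin{align*}
R&=\frac{2(f(w^0)-f^*)}{\eta_g\alpha(Q)T}
+12\eta_g^2\tau^2\beta(Q)QL^2\left(\frac{b\tau+1}{\tau+1}\right)^2(\sigma_\ell^2+\sigma_g^2+G)\\
&\qquad+12\beta(Q)QL^2(\sigma_\ell^2+\sigma_g^2+G)+4b^2UG.
\end{align*}

\begin{theorem}\label{thm:main}
Let $b\ge2$ and $\tau\ge1$. Under Assumptions \ref{as:gradient} and \ref{as:smooth}, every run of FedStaleWeight with admissible learning rates satisfies \eqref{eq:claim}.
\end{theorem}

In all remaining cases $U=0$, and the assertion fails.

\begin{theorem}\label{thm:false}
Let $b=1$ or $\tau=0$, let $n\ge b$, and let $T\ge200\,b(\tau^2+1)$. There are a one-dimensional problem satisfying Assumptions \ref{as:unbiased}--\ref{as:smooth} and admissible learning rates for which
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w^t)\|^2>R
\]
under every schedule that satisfies Assumption \ref{as:stale} and is independent of the samples. In particular, Assumptions \ref{as:unbiased}--\ref{as:sampling} imply neither \eqref{eq:claim} nor its version in expectation.
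\end{theorem}

One additional term makes the bound valid in expectation for all parameters.

\begin{theorem}\label{thm:repair}
Let $b\ge1$ and $\tau\ge0$. Under Assumptions \ref{as:unbiased}--\ref{as:sampling}, FedStaleWeight with admissible learning rates satisfies
\begin{align*}
\frac1T\sum_{t=0}^T\E\|\nabla f(w^t)\|^2
&\le\frac{2(f(w^0)-f^*)}{\eta_g\alpha(Q)T}+8(\eta_g^2\tau^2+1)\beta(Q)QL^2(\sigma_\ell^2+G)\\
&\qquad+4b^2U\min\{\sigma_g^2,G\}+V,
\end{align*}
where $V=2Lh\,(1/b+bU)(\sigma_\ell^2+\sigma_g^2)$. The right side is at most $R+V$.
\end{theorem}

\section{Discussion}

Theorems \ref{thm:main} and \ref{thm:false} together show that the theorem of \cite{ma} is true exactly when $b\ge2$ and $\tau\ge1$. In that range it holds for any sequence of models, so it does not by itself establish convergence. For the buffer size $b=5$ used in the experiments of \cite{ma}, its last term is at least $16G$. Our results concern only this theorem, and have no bearing on those experiments or on the incentive analysis.

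The failure in the other cases can be traced to two steps in \cite[Appendix A]{ma}. In the estimate of the term called $T_2$, an expectation is moved inside a squared norm, which loses the variance of the stochastic gradients. Later the sampling error is dropped because it has mean zero, although it is its second moment that appears. The term $V$ restores both contributions. On the example of Theorem \ref{thm:false}, it is necessary up to an absolute constant.

For fixed $Q$ and $\eta_g$, and local learning rates of order $T^{-1/2}$, Theorem \ref{thm:repair} gives the bound $4b^2U\sigma_g^2+O(T^{-1/2})$. It retains the idealization of uniform participation, under which there is no imbalance for the weights to correct. A guarantee that shows the benefit of FedStaleWeight would have to model unequal arrival rates, and we do not prove one here.

\appendix

\section*{Appendix}

\section{Proof of the Convergence Bound}\label{app:main}

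\begin{restated}
Let $b\ge2$ and $\tau\ge1$. Under Assumptions \ref{as:gradient} and \ref{as:smooth}, every run of FedStaleWeight with admissible learning rates satisfies \eqref{eq:claim}.
\end{restated}

\begin{proof}
The first entry of the maximum in \eqref{eq:U} gives
\[
4b^2U\ge4\left(1-\frac{b\tau+1}{\tau+1}\right)^2=(b-1)^2\left(\frac{2\tau}{\tau+1}\right)^2\ge1.
\]
Since $f$ is an average of the $F_i$, its gradient is $L$-Lipschitz and satisfies $\|\nabla f\|^2\le G$. Use the latter bound for $t=1,\dots,T$, and use \eqref{eq:gap} with $h=\eta_g\alpha(Q)\le1/L$ for $t=0$. Then
\[
\frac1T\sum_{t=0}^T\|\nabla f(w^t)\|^2\le\frac{\|\nabla f(w^0)\|^2}{T}+G\le\frac{2(f(w^0)-f^*)}{\eta_g\alpha(Q)T}+4b^2UG\le R.\qedhere
\]
\end{proof}

The same proof applies when $f$ is any convex combination of the $F_i$. Smoothness is needed only because the sum in \eqref{eq:claim} has $T+1$ terms. For the customary sum over $0\le t<T$, Assumption \ref{as:gradient} alone suffices.

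\section{Proof of Failure in the Remaining Cases}\label{app:false}

We start the method at a minimizer and show that it initially spreads like a random walk. For a random vector $X$, write $\rms{X}=(\E\|X\|^2)^{1/2}$.

\begin{proof}[Proof of Theorem \ref{thm:false}]
Give every client the Huber loss and the stochastic gradient
\[
F_i(x)=f(x)=\begin{cases}x^2/2,&|x|\le1,\\|x|-1/2,&|x|>1,\end{cases}
\qquad g_i(x;\zeta)=f'(x)+\zeta,
\]
where the samples $\zeta$ are independent uniform signs. Assumptions \ref{as:unbiased}--\ref{as:smooth} hold with $L=G=\sigma_\ell=1$ and $\sigma_g=0$. As $L=1$, the form of Assumption \ref{as:smooth} printed in \cite{ma} holds too. Take $w^0=0$, $Q=1$, $\eta_g=1$ and $\eta_\ell^{(0)}=h=1/(3T)$, which is admissible. Because $b=1$ or $\tau=0$, we have $U=0$, $a_k=1/b$ and $(b\tau+1)/(\tau+1)=1$. Thus
\[
R=24(\tau^2+1)h^2.
\]

Condition on the schedule. Each server step has length at most $2h$, so $|w^t|\le2/3$ and $f'(w^t)=w^t$ for $t\le T$. Summing \eqref{eq:update} gives
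\[
w^t=-N_t-D_t,\qquad D_t=h\sum_{s=0}^{t-1}\frac1b\sum_{k\in B_s}w^{s-\tau_k(s)},
\]
where $N_t$ is $h/b$ times a sum of $bt$ independent signs. Put $r_t=\rms{N_t}=h\sqrt{t/b}$. We claim that
\[
\tfrac12r_t\le\rms{w^t}\le\tfrac32r_t\qquad(0\le t\le T).
\]
This is clear for $t=0$. If it holds at all times before $t$, then $\rms{D_t}\le ht\cdot\frac32r_t\le\frac12r_t$, and the triangle inequality gives it at time $t$. Consequently
\[
\frac1T\sum_{t=0}^{T-1}\E|f'(w^t)|^2\ge\frac1T\sum_{t=0}^{T-1}\frac{h^2t}{4b}=\frac{h^2(T-1)}{8b}>24(\tau^2+1)h^2=R,
\]
since $T-1>192\,b(\tau^2+1)$. Averaging over the schedule preserves the lower bound. To satisfy Assumption \ref{as:sampling} as well, take independent uniform buffers and any deterministic stalenesses $\tau_k(t)\le\min\{t,\tau\}$.
\end{proof}

As $T\to\infty$, the left side exceeds $R$ by at least $(1-o(1))\,h/(24b)$, while $V=2h/b$. So $V$ is optimal on this example up to a factor of $48+o(1)$.

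\section{Proof of the Corrected Bound}\label{app:repair}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Put $M=\sigma_\ell^2+G$, $\gamma=\min\{\sigma_g^2,G\}$ and $p_q=\eta_\ell^{(q)}/\alpha(Q)$. Sums over $k$ run over $B_t$, and sums over $q$ run from $0$ to $Q-1$. The update \eqref{eq:update} reads $w^{t+1}=w^t-hv_t$, where
\[
v_t=\sum_{k,q}a_kp_q\,g_{k,q},\qquad\|v_t\|\le m_t:=\sum_{k,q}a_kp_q\|g_{k,q}\|.
\]
Let $\mathcal G_t$ be generated by $w^0,\dots,w^t$ and by $B_t$ with its stalenesses and weights. Assumptions \ref{as:unbiased}--\ref{as:gradient} and \ref{as:sampling} give $\E[\|g_{k,q}\|^2\mid\mathcal G_t]\le M$. The coefficients $a_kp_q$ are nonnegative and sum to one, so $\E m_t^2\le M$ by convexity.

Fix $t$, and write $u=\nabla f(w^t)$ and $d_i=\nabla F_i(w^t)-u$. Then $\sum_{i=1}^nd_i=0$. Also $\frac1n\sum_{i=1}^n\|d_i\|^2\le\gamma$, by Assumptions \ref{as:variance} and \ref{as:gradient} and because a variance is at most a second moment. We have $v_t=u+\xi+e$, with
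\begin{align*}
\xi&=\underbrace{\sum_{k,q}a_kp_q\big(g_{k,q}-\nabla F_k(y_{k,q})\big)}_{\xi_1:\ \text{gradient noise}}+\underbrace{\frac1b\sum_kd_k}_{\xi_2:\ \text{sampling}},\\
e&=\underbrace{\sum_{k,q}a_kp_q\big(\nabla F_k(y_{k,q})-\nabla F_k(w^t)\big)}_{e_1:\ \text{staleness and drift}}+\underbrace{\sum_k\Big(a_k-\frac1b\Big)d_k}_{e_2:\ \text{reweighting}}.
\end{align*}

\emph{Noise.} Given $\mathcal G_t$, the summands of $\xi_1$ are martingale differences in the lexicographic order of $(k,q)$. They are therefore orthogonal in expectation to each other, to $u$ and to $\xi_2$. Since $\sum_ka_k^2=1/b+\sum_k(a_k-1/b)^2\le1/b+bU$, we get $\E\|\xi_1\|^2\le(1/b+bU)\sigma_\ell^2$. Given $w^t$, the vector $\xi_2$ is the mean of $b$ of the $d_i$ drawn without replacement. It has mean zero and second moment at most $\sigma_g^2/b$, because $\sum_{i\ne j}\langle d_i,d_j\rangle=-\sum_i\|d_i\|^2\le0$. Hence
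\begin{equation}\label{eq:noise}
\E\langle u,\xi\rangle=0,\qquad2Lh\,\E\|\xi\|^2\le V.
\end{equation}

\emph{Bias.} The point $y_{k,q}$ is separated from $w^t$ by at most $\tau$ server steps and at most $Q$ local steps of client $k$. By smoothness and the triangle inequality,
\[
\|e_1\|\le L\bigg(h\sum_{s=\max\{0,t-\tau\}}^{t-1}m_s+\alpha(Q)\,m_t\bigg),
\qquad\text{so}\qquad\rms{e_1}\le L\alpha(Q)(\eta_g\tau+1)\sqrt M.
\]
Cauchy--Schwarz and uniform participation give $\E\|e_2\|^2\le bU\,\E\sum_k\|d_k\|^2\le b^2U\gamma$. Using $\alpha(Q)^2\le Q\beta(Q)$, we obtain
\begin{equation}\label{eq:bias}
2\E\|e\|^2\le4\E\|e_1\|^2+4\E\|e_2\|^2\le8(\eta_g^2\tau^2+1)\beta(Q)QL^2M+4b^2U\gamma=:A.
\end{equation}

\emph{Descent.} Let $\theta=Lh\le1$. Substituting $v_t=u+\xi+e$ in \eqref{eq:descent} and expanding gives
\[
\frac2h\big(f(w^{t+1})-f(w^t)\big)\le-\|u\|^2-(1-\theta)\big(\|u\|^2+2\langle u,\xi+e\rangle\big)+\theta\|\xi+e\|^2.
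\]
Now $\|u\|^2+2\langle u,e\rangle\ge-\|e\|^2$ and $\|\xi+e\|^2\le2\|\xi\|^2+2\|e\|^2$. Taking expectations and applying \eqref{eq:noise} and \eqref{eq:bias}, we find
\[
\E\|\nabla f(w^t)\|^2-\frac2h\,\E\big[f(w^t)-f(w^{t+1})\big]\le(1+\theta)\E\|e\|^2+2\theta\,\E\|\xi\|^2\le A+V.
\]
Sum this over $0\le t<T$, and add the inequality $\E\|\nabla f(w^T)\|^2\le\frac2h\E[f(w^T)-f^*]$ from \eqref{eq:gap}. The function values telescope, leaving
\[
\frac1T\sum_{t=0}^T\E\|\nabla f(w^t)\|^2\le\frac{2(f(w^0)-f^*)}{hT}+A+V.
\]
This is the stated bound. It is at most $R+V$ by termwise comparison, since $(b\tau+1)/(\tau+1)\ge1$.
\end{proof}

\end{document}
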